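\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}

\title{Near-Optimal Active Learning on Every\\ Adversarially Corrupted Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary attaches an arbitrary graph of corrupted vertices to at most $b$ vertices of an unknown honest graph $G^*$, and a learner must locate the corrupted vertices with few label queries. Bressan et al.\ (2026) gave an efficient learner for the case where $G^*$ has large vertex expansion. We remove this assumption and give one polynomial-time learner that is nearly optimal for \emph{every} $G^*$.

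Suppose that a learner who knows $G^*$ up to isomorphism, has unlimited time, and makes $k$ adaptive queries can guarantee $t+\lambda b$ mistakes for every budget $b$. Our learner does not know $G^*$, makes $O(k)$ non-adaptive queries, and guarantees $O(t+\lambda b\sqrt{\log n\log 2k})$ mistakes. Additional labels reduce the logarithmic loss all the way to a constant, which replaces the $\sqrt{\log n}$ gap of the earlier work by an explicit tradeoff. Under the planted dense subgraph conjecture, no efficient learner can compete in the same way at a single fixed budget. The main ingredient is a geometric inequality for graphs that are hard to break into small pieces by deleting vertices.
\end{abstract}

\section{Introduction}

Fake accounts and link farms are cheap to create, while connections to genuine users are expensive. Graph-based defenses against abuse rest on this asymmetry~\cite{sybil}. Bressan, Cesa-Bianchi, d'Orsi, Esposito and Lattanzi~\cite{source} recently turned it into an active learning problem, in which the adversary pays only for the honest vertices that it touches. They showed that the corrupted vertices can be approximately recovered in polynomial time if all large sets of the honest graph expand well. They also suggested that a factor $\sqrt{\log n}$ in this hypothesis reflects a gap between information and computation.

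Real networks are often poor expanders~\cite{mixing}. One would therefore like to know how well an \emph{arbitrary} honest network can be defended with a given number of labels, and whether an efficient algorithm can do that well. The obstacle is that the learner never sees the honest network. It sees a graph whose difficulty the adversary controls at no cost. For example, after the adversary adds linearly many isolated vertices, learning every set with a small boundary takes linearly many labels. A guarantee that is optimal for the observed graph can thus be vacuous.

\paragraph{Our result.}
We give an efficient learner that competes with the best learner designed for the hidden honest graph. It uses a constant factor more labels, and it makes at most a logarithmic factor more mistakes per compromised vertex. The proof identifies the property of $G^*$ that governs the problem: the number of vertices one must delete to break it into small pieces. The learner can also spend extra labels to lower the logarithmic factor.

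\paragraph{Problem formulation.}
The \emph{frontier} $\partial_G(S)$ consists of the vertices outside $S$ with a neighbor in $S$.

\begin{definition}[Adversarial model \cite{source}]
Let $G^*=(V^*,E^*)$ have $n^*\ge2$ vertices. An adversary with budget $b$ adds a set $I$ of at most $n^*$ \emph{corrupted} vertices and any edges it likes, subject to $|\partial_G(I)|\le b$ in the resulting graph $G=(V,E)$. The learner receives $G$, with arbitrary vertex names, and may query whether a vertex is in $I$. Its output $\hat I$ has \emph{error} $|\hat I\triangle I|$. We write $n=|V|$.
\end{definition}

\begin{definition}[Informed optimum]
Let $\OPT_k(G^*,b)$ be the least worst-case expected error of a learner that makes at most $k$ queries, against adversaries with budget $b$. This learner may depend on $G^*$ and $b$, and may be adaptive, randomized and computationally unbounded. For $k\ge1$, $t\ge0$ and $\lambda\ge1$, we call $G^*$ \emph{$(k,t,\lambda)$-learnable} if
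\[
\OPT_k(G^*,b)\le t+\lambda b\qquad\text{for all } b\ge0 .
\]
\end{definition}

Here $\lambda$ is the number of mistakes per compromised vertex, and $t$ allows for parts of $G^*$ that cannot be defended at all. When our learner uses $O(q)$ labels, its loss is
\begin{equation}\label{eq:alpha}
\alpha=\sqrt{\log R\cdot\log\min\{R,2k\}},\qquad\text{where}\quad R=2+\frac{n}{q\lambda}.
\end{equation}

\begin{theorem}[Near-optimality for every honest graph]\label{thm:main}
There are a universal constant $C$ and a randomized polynomial-time algorithm with the following guarantee. Let $G^*$ be $(k,t,\lambda)$-learnable, let $q\ge k$, and let $\theta\ge C\alpha\lambda$. Given only $G$, $q$ and $\theta$, the algorithm makes at most $130q$ non-adaptive queries. Against every adversary with any budget $b\ge1$, its output satisfies
\[
\E|\hat I\triangle I|\le 32t+12\theta b .
\]
In particular, for $\theta=C\alpha\lambda$ the expected error is $O(t+\alpha\lambda b)$.
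\end{theorem}

For $q=k$ we have $\alpha=O(\sqrt{\log n\log 2k})$, and $\alpha=O(\log n)$ in all cases. So knowledge of the honest graph, adaptivity and unlimited computation are together worth at most a logarithmic factor. As $q$ grows, $\alpha$ decreases, and it is a constant once $q\ge n/\lambda$.

The parameters $q$ and $\theta$ can be found automatically. This gives weak recovery in the sense of~\cite{source} on all instances.

\begin{theorem}[Weak recovery without assumptions]\label{thm:weak}
There are a universal $c_1>0$ and a randomized polynomial-time algorithm that is given only $G$ and $\gamma,\delta\in(0,1/2]$, and for which the following holds with probability at least $1-\delta$. Its error is at most $\gamma n$. Moreover, if $G^*$ is $(k,t,\lambda)$-learnable, $q\ge k$, $b\ge1$ and $t+\alpha\lambda b\le c_1\gamma n$, then its number of queries is
\begin{equation}\label{eq:queries}
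O\Big(q\log\frac1\gamma\log\frac1\delta+\frac1\gamma\log\frac{\log n}{\delta}\Big).
\end{equation}
\end{theorem}

To compare with~\cite{source}, let $\partial_t(G^*)$ be the smallest frontier size of a set $S\subseteq V^*$ with $t\le|S|\le n^*-t$. A lower bound on this quantity places $G^*$ in the case $k=1$ of our theorems.

\begin{corollary}[Trading labels for expansion]\label{cor:exp}
There is a universal $c_2>0$ such that the following holds. Let $B=\partial_{c_2\gamma n}(G^*)$ and $b\ge1$, and suppose that $x=c_2\gamma B/b$ is at least $1$. Then \eqref{eq:queries} holds with
\[
q=\big\lceil B\,2^{-x^2}\big\rceil=O\Big(1+\frac b\gamma\,2^{-x^2/2}\Big).
\]
\end{corollary}

Up to factors polylogarithmic in $1/\gamma$, the algorithm of~\cite{source} requires $b\lesssim\gamma^6B/\sqrt{\log n}$ and uses $(b\sqrt{\log n}+\log(1/\delta))/\gamma$ labels. Corollary~\ref{cor:exp} gives $q=1$ throughout that range. It also covers the whole range up to $b=c_2\gamma B$, with a label cost that decays like a Gaussian tail in the slack $x$.

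Two examples go beyond this setting. If $|\partial_{G^*}(S)|\ge h\min\{|S|,n^*-|S|\}$ for all $S$, then $O(1)$ labels give error $O(b\sqrt{\log n}/h)$, however small $I$ is. If $G^*$ is a square grid, then $O(q)$ labels give error $O(b\sqrt{n/q}\log n)$. Thus $\tilde O(n^{0.2})$ labels give error $o(n)$ against budget $n^{0.6}$, although the grid has a balanced separator of size $O(\sqrt n)$.

Theorem~\ref{thm:main} competes with every affine upper bound on the curve $b\mapsto\OPT_k(G^*,b)$ of slope at least one. One might hope to compete with the curve itself. This fails by polynomial factors, under a conjecture stated in Appendix~\ref{app:hard}.

\begin{theorem}[Hardness at a fixed budget]\label{thm:hard}
Assume the planted dense subgraph conjecture. There are distributions over instances, indexed by $N$, such that with probability $1-o(1)$
\[
n=\Theta(N^{3/2}),\qquad b\le N^{0.51},\qquad \OPT_1(G^*,N^{0.55})=O(N^{0.65}),
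\]
while every polynomial-time learner making $o(N^{0.01})$ queries has expected error $\Omega(N^{0.71})$.
\end{theorem}

We do not prove that the factor $\alpha$ itself is necessary.

\paragraph{Auxiliary result: a radius inequality.}
Learnability enters our proofs only through the following combinatorial property.

\begin{definition}[Cohesive graph]
$G^*$ is \emph{$(k,t,\lambda)$-cohesive} if, for every $F\subseteq V^*$, at most $t+\lambda|F|$ vertices lie in $F$ or in components of $G^*-F$ with fewer than $n^*/(8k)$ vertices.
\end{definition}

The next theorem says that a cohesive graph cannot be cheaply fragmented by a semidefinite relaxation of vertex deletion either.

\begin{theorem}[Radius inequality]\label{thm:radius}
Let $G^*$ be $(k,t,\lambda)$-cohesive with $k,\lambda\ge1$. Let $0<m\le n^*/(32k)$, let $R\ge\max\{2,m/\lambda\}$, and let $\alpha=\sqrt{\log R\cdot\log\min\{R,2k\}}$. Let $\rho$ be a pseudometric of negative type on $V^*$, and let $\ell\in\mathbb R_{\ge0}^{V^*}$ satisfy $\rho(v,w)\le\ell_v+\ell_w$ for all $vw\in E^*$. Define
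\begin{equation}\label{eq:radius}
r_v=\min\big\{1,\ \min\{r\ge0:\ \text{at least $m$ vertices $w\in V^*$ have }\rho(v,w)\le r\}\big\}.
\end{equation}
Then, for a universal constant $C_0$,
\[
\sum_{v\in V^*}r_v\le 4t+C_0\,\alpha\lambda\sum_{v\in V^*}\ell_v .
\]
\end{theorem}

\section{Related work}

\paragraph{Sybil attacks.}
SybilLimit~\cite{sybil} accepts $O(\log n)$ fake vertices per attack \emph{edge} when the honest graph mixes rapidly. The model of~\cite{source} charges only for attacked vertices and adds label queries. Both results are sufficient conditions on the honest graph. Neither compares the learner with the best one for that graph.

\paragraph{Active learning on graphs.}
Guillory and Bilmes~\cite{gb} bounded the number of mistakes per cut edge in terms of the query set. Cesa-Bianchi et al.~\cite{cgvz} placed queries optimally on trees, up to constant factors. Approximation algorithms for the objective of~\cite{gb} on general graphs appear in~\cite{clm,jmp}. These works concern edge cuts and measure difficulty on the observed graph. Feige and Mahdian~\cite{fm} showed that small vertex separators are captured by samples whose size is linear in the separator size. Our label bounds can be far smaller than $b$.

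\paragraph{Graph partitioning.}
The closest predecessor of Theorem~\ref{thm:radius} is due to Arora, Ge and Sinop~\cite{ags}. Using orthogonal separators~\cite{cmm}, they showed that a semidefinite solution is well approximated using $k$ of its points when sets of size $n/k$ have edge expansion $\sqrt{\log n\log k}$ times its value. They deduced a sparsest cut algorithm running in time $2^{O(k)}\mathrm{poly}(n)$. Our inequality handles vertex cuts, has no loss in the accuracy parameter, and replaces $n$ by $R$. The vertex version of orthogonal separators in~\cite{lm} loses a factor at least linear in $k$.

Replacing $n$ by the size of a net goes back to Feige, Hajiaghayi and Lee~\cite{fhl}. Manurangsi and Trevisan~\cite{mt} approximate balanced separators within $O(x)$ in time $\exp(n/2^{x^2})\,\mathrm{poly}(n)$ by conditioning sum-of-squares solutions. Corollary~\ref{cor:exp} has the same shape, with labels in place of rounds of conditioning and with polynomial running time. The link between small-set vertex expansion and dense subgraphs behind Theorem~\ref{thm:hard} is known; see~\cite{alls}.

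\paragraph{Organization.}
Section~\ref{sec:tech} explains the ideas. Appendix~\ref{app:alg} proves Theorems~\ref{thm:main} and~\ref{thm:weak} and their consequences. Appendices~\ref{app:radius} and~\ref{app:hard} prove Theorems~\ref{thm:radius} and~\ref{thm:hard}. Appendix~\ref{app:back} states the standard facts we use.

\paragraph{Notation.}
We write $\log$ for the base-$2$ logarithm, $\ell(S)=\sum_{v\in S}\ell_v$, and $\cB_d(v,r)$ for a closed ball of a pseudometric $d$. A pseudometric $\rho$ has \emph{negative type} if $\rho(v,w)=\|u_v-u_w\|^2$ for some Euclidean vectors $u_v$. All constants hidden by $O(\cdot)$ are universal.

\section{Techniques}\label{sec:tech}

\subsection{A fragmentation problem}
Suppose that deleting a set $F$ cuts many small pieces off $G^*$. The adversary can attach identical copies of these pieces to $F$ at cost $|F|$. Knowing $G^*$ is then of no use, and the honest copy of each piece must be found by querying. Hence learnable graphs are cohesive (Lemma~\ref{lem:decoy}). The rest of the work is an efficient converse.

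\subsection{A game in which the corrupted part cancels}
Our learner assigns to each vertex $v$ a distribution $p_v$ of vertices whose label it is willing to copy. The distribution must be spread over $m\approx n/q$ vertices, except that any amount of mass may go to a dummy point $\bot$ labeled ``corrupted''. Such an assignment can be implemented with $O(q)$ queries (Lemma~\ref{lem:round}).

We choose $p$ by solving a zero-sum game. The opponent picks a relaxed labeling $\rho$, collects the learner's error, and pays $\theta$ per unit of frontier. The adversary can make the value of this game linear in $n$, so the value alone tells us nothing. We use the equilibrium conditions instead. One deviation of the opponent keeps its strategy on $I$ and plays the true labeling on $V^*$. We compare it with a deviation of the learner that keeps honest vertices from pointing to $I$ and corrupted vertices from pointing to $V^*$. All terms involving $G[I]$ cancel, leaving
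\[
\text{true error of }p\ \lesssim\ \sum_{v\in V^*}r_v-\theta\,\ell(V^*)+2\theta b .
\]
Theorem~\ref{thm:radius} bounds the right-hand side.

\subsection{From metrics to vertex cuts}
To prove Theorem~\ref{thm:radius}, we take the vertices with $r_v\approx\tau$ and cut them into small pieces. A ball of radius about $\tau$ around such a vertex has fewer than $m$ vertices. If it contains more than $R$ points of a net, then it carries enough length $\ell$ to pay for all of these vertices. This observation is the source of the tradeoff between labels and $\alpha$.

Elsewhere we use Gaussian projections. Vertex cuts require control of a projection on entire neighborhoods at once. We obtain it by replacing the value at $v$ with the midpoint of the largest and smallest values on nearby net points, averaged over the radius. Averaging makes the result Lipschitz with constant of order $\sqrt{\log R}$. The midpoint is an odd function of the Gaussian vector, so concentration of measure keeps it near the original value. This step takes the place of the structure theorem of Arora, Rao and Vazirani~\cite{arv}. It is inspired by proofs of that theorem that track Gaussian maxima over growing balls~\cite{bs,rothvoss}.

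\appendix

\section{Algorithm for near-optimal recovery}\label{app:alg}

This appendix uses Theorem~\ref{thm:radius}, whose proof is deferred to Appendix~\ref{app:radius}.

\subsection{Learnable graphs must be cohesive}

\begin{lemma}\label{lem:decoy}
If $G^*$ is $(k,t,\lambda)$-learnable, then it is $(k,2t,3\lambda)$-cohesive.
\end{lemma}
\begin{proof}
Fix $F\subseteq V^*$. Let $P_1,P_2,\dots$ be the components of $G^*-F$ with fewer than $n^*/(8k)$ vertices, and let $a$ be their total size. Since $\lambda\ge1$, it suffices to show that $a\le 2t+2\lambda|F|$. Assume $a>0$ and put $J=1+\lfloor n^*/a\rfloor$, so that $J\ge2$ and $J>n^*/a$.

Form $G$ by replacing each $P_i$ with $J$ copies, each attached to $F$ exactly as $P_i$ was. Independently for each $i$, declare a uniformly random copy honest and the others corrupted. In every outcome the honest part is isomorphic to $G^*$, we have $|I|=(J-1)a\le n^*$, and $\partial_G(I)\subseteq F$. The graph $G$ is the same in all outcomes.

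Consider a learner with $k$ queries and fix its coins. Call an index $i$ \emph{open} as long as no query has touched its honest copy and fewer than $J/2$ of its copies have been touched. Given the history, the honest copy of an open index is uniform among more than $J/2$ untouched copies. So in expectation at most $2k/J$ indices are closed by a query to the honest copy. At most $2k/J$ indices are closed for the other reason. Hence the expected sum of $|P_i|$ over closed indices is at most
\[
\frac{4k}{J}\cdot\frac{n^*}{8k}<\frac a2 .
\]

An index that is open at the end has $J'\ge2$ untouched copies. Given the history, each of their $J'|P_i|$ vertices is honest with probability $1/J'\le1/2$, and so is misclassified with probability at least $1/J'$. This index therefore contributes at least $|P_i|$ to the expected error. It follows that $a/2\le\OPT_k(G^*,|F|)\le t+\lambda|F|$.
\end{proof}

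\subsection{The game}

Let $m=n/(64q)$ and $V_\bot=V\cup\{\bot\}$. The learner's strategies form the set
\[
\cP=\Big\{p\in\mathbb R_{\ge0}^{V\times V_\bot}:\ \sum_{w\in V_\bot}p_{vw}=1\ \text{for }v\in V,\quad p_{vw}\le\frac1m\ \text{for }v,w\in V\Big\}.
\]
The opponent's strategies form the set $\cK$ of pairs $(\rho,\ell)$, where $\rho$ is a pseudometric of negative type on $V_\bot$, $\ell\in[0,2]^V$, and
\[
\rho(v,\bot)\le1\quad\text{for } v\in V,\qquad\qquad\rho(v,w)\le\ell_v+\ell_w\quad\text{for } vw\in E.
\]
Write $\langle p,\rho\rangle=\sum_{v,w}p_{vw}\,\rho(v,w)$. The payoff to the opponent is $L(p;\rho,\ell)=\langle p,\rho\rangle-\theta\,\ell(V)$. In polynomial time (Appendix~\ref{app:back}) we compute $p\in\cP$ and $(\rho,\ell)\in\cK$ with
\begin{equation}\label{eq:saddle}
L(p;\rho',\ell')\le L(p';\rho,\ell)+1\qquad\text{for all }p'\in\cP,\ (\rho',\ell')\in\cK .
\end{equation}

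Regard $\bot$ as corrupted. Let $\sigma(v,w)$ be $1$ if $v,w\in V_\bot$ have different labels, and $0$ otherwise. Then $\langle p,\sigma\rangle$ is the expected error when every $v$ copies the label of a point drawn from row $v$ of $p$.

\begin{lemma}[The corrupted part cancels]\label{lem:exchange}
Let $G^*$ be $(k,2t,3\lambda)$-cohesive with $\lambda\ge1$. Let $q\ge k$, $b\ge1$ and $\theta\ge C\alpha\lambda$, where $C=\max\{3C_0,1\}$ and $\alpha$ is given by \eqref{eq:alpha}. Then $\langle p,\sigma\rangle\le8t+3\theta b$.
\end{lemma}
\begin{proof}
Since $n\le2n^*$, we have $m\le n^*/(32k)$. Define $r_v$ by \eqref{eq:radius} from the restriction of $\rho$ to $V^*$. Let $\pi:V_\bot\to V_\bot$ fix the points of $I$ and send all other points to $\bot$. Put $\rho^\circ(v,w)=\rho(\pi(v),\pi(w))$.

\emph{The opponent's deviation.} Let $\rho'=\rho^\circ+\sigma$. Let $\ell'$ equal $\ell$ on $I$, equal $2$ on $\partial_G(I)$, and vanish elsewhere. Both $\rho^\circ$ and $\sigma$ are pseudometrics of negative type, and so is their sum. Also $\rho'(v,\bot)$ equals $\rho(v,\bot)$ on $I$ and equals $1$ on $V^*$.

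The constraint of an edge inside $I$ is unchanged. An edge inside $V^*$ has $\rho'$-length $0$. An edge with $v\in I$ and $w\in V^*$ has $\rho'(v,w)=\rho(v,\bot)+1\le2=\ell'_w$. Thus $(\rho',\ell')\in\cK$, and
\[
L(p;\rho',\ell')\ge\langle p,\sigma\rangle+\langle p,\rho^\circ\rangle-\theta\,\ell(I)-2\theta b .
\]

\emph{The learner's deviation.} For $v\in I$, obtain row $v$ of $p'$ from that of $p$ by moving all its mass on $V^*$ to $\bot$. This row contributes $\sum_wp_{vw}\rho^\circ(v,w)$ to $\langle p',\rho\rangle$. For $v\in V^*$ with $r_v<1$, let the row be uniform on $\cB_\rho(v,r_v)\cap V^*$, which has at least $m$ points. For $v\in V^*$ with $r_v=1$, put all the mass on $\bot$. In both cases the row contributes at most $r_v$. Thus $p'\in\cP$, and
\[
L(p';\rho,\ell)\le\sum_{v\in V^*}r_v+\langle p,\rho^\circ\rangle-\theta\,\ell(I)-\theta\,\ell(V^*).
\]

Substituting both bounds into \eqref{eq:saddle} gives
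\[
\langle p,\sigma\rangle\le\sum_{v\in V^*}r_v-\theta\,\ell(V^*)+2\theta b+1 .
\]
Since $E^*\subseteq E$ and $R\ge m/(3\lambda)$, Theorem~\ref{thm:radius} applies and gives $\sum_{v\in V^*}r_v\le8t+\theta\,\ell(V^*)$. Finally, $1\le\theta b$.
\end{proof}

\subsection{Choosing the queries}

We must round $p$ without knowing $\sigma$. Metric-oblivious rounding of this kind is known for facility location~\cite{ans}. We give a short procedure based on the symmetry of random pivots, as in~\cite{acn}.

Let $\Omega=(V\times[0,1/m))\cup(\{\bot\}\times[0,1))$, with the product $\mu$ of counting measure and length. Then $\mu(\Omega)=64q+1$. Each vertex $v$ has a region $S_v=\{(w,y)\in\Omega:y<p_{vw}\}$ of measure $1$.

\medskip\noindent\textbf{Rounding.} Initially all of $\Omega$ is unpainted. A vertex $v$ is \emph{active} while more than half of $S_v$ is unpainted.
\begin{enumerate}
\item While some vertex is active, choose a uniformly random active vertex $z$, query it, and paint the unpainted part of $S_z$ with its label.
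\item For each $v$, let $A_v$ be the part of $S_v$ painted in rounds that began with $v$ active. Predict for $v$ the paint at a uniformly random point of $A_v$.
\end{enumerate}
The choice of the vertices $z$ does not depend on the labels, so the queries are non-adaptive.

\begin{lemma}\label{lem:round}
The rounding makes at most $130q$ queries and has expected error at most $4\langle p,\sigma\rangle$.
\end{lemma}
\begin{proof}
Every round paints measure more than $1/2$. So there are at most $2\mu(\Omega)\le130q$ rounds.

Let $X$ be the sum over $v$ of the measure of the part of $A_v$ whose paint differs from the label of $v$. A vertex is active during an initial segment of the rounds, so $\mu(A_v)\ge1/2$ at the end. The expected error is therefore at most $2\,\E X$.

Put $c_v(w,y)=\sigma(v,w)$ and $Y=\sum_v\int_{A_v}c_v\,d\mu$. Then $Y\le\langle p,\sigma\rangle$ always. If $v$ and $z$ have different labels, then $c_v+c_z=1$ everywhere on $\Omega$. Condition on the history before a round with active set $\mathcal A$ and unpainted set $\Omega'$. The expected increase of $X$ in this round is at most
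\[
\frac1{|\mathcal A|}\sum_{v,z\in\mathcal A}\int_{S_v\cap S_z\cap\Omega'}(c_v+c_z)\,d\mu
=\frac2{|\mathcal A|}\sum_{v,z\in\mathcal A}\int_{S_v\cap S_z\cap\Omega'}c_v\,d\mu .
\]
The right-hand side is twice the expected increase of $Y$. Hence $\E X\le2\,\E Y\le2\langle p,\sigma\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $p$ and round it. Lemmas~\ref{lem:decoy}, \ref{lem:exchange} and~\ref{lem:round} bound the expected error by $4(8t+3\theta b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

We use a second rounding, whose queries do not depend on $\theta$. Draw $\lceil\mu(\Omega)\ln(100/\gamma)\rceil$ independent uniform points of $\Omega$, and query their first coordinates other than $\bot$. Each $v$ copies the label of the first point that falls in $S_v$, and predicts arbitrarily if there is none. That first point is uniform on $S_v$, and it fails to exist with probability at most $\gamma/100$. So the expected error is at most $\langle p,\sigma\rangle+\gamma n/100$.

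The algorithm first queries a validation sample of $\Theta(\gamma^{-1}\log(\log n/\delta))$ uniform vertices. It then runs through the powers of two $q'\le n$ in increasing order. For each $q'$, it draws $\lceil\log(2/\delta)\rceil$ independent samples from the corresponding space $\Omega$. It forms one candidate for each sample and each power of two $\theta\in[1,n]$. It returns the first candidate whose error rate on the validation sample is at most $\gamma/2$. If there is none, it queries all vertices. It never queries a vertex twice.

There are $O(\log^2n\log(1/\delta))$ potential candidates, and all are independent of the validation sample. By Chernoff and union bounds, the following holds with probability at least $1-\delta/2$: every candidate with error above $\gamma n$ fails the test, and every candidate with error at most $\gamma n/4$ passes it. This proves the error bound.

Now take parameters as in the theorem, with $q$ as small as possible. If $q>n/2$, then \eqref{eq:queries} is trivial. Otherwise consider the powers of two $q'\in[q,2q)$ and $\theta\in[C\alpha\lambda,2C\alpha\lambda)$. For small $c_1$ we have $\theta\le n$. The quantity in \eqref{eq:alpha} does not increase with $q$, so Lemmas~\ref{lem:decoy} and~\ref{lem:exchange} apply to $(q',\theta)$. The corresponding candidates have expected error at most
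\[
8t+6C\alpha\lambda b+\gamma n/100\le\gamma n/8 ,
\]
again for small $c_1$. By Markov's inequality and independence, one of them has error at most $\gamma n/4$ with probability at least $1-\delta/2$. The algorithm then stops no later than at $q'$. Summing the sample sizes up to $q'$ gives \eqref{eq:queries}.\qed

\subsection{Expanders and grids: proof of Corollary~\ref{cor:exp}}

\begin{lemma}\label{lem:one}
$\OPT_1(G^*,b)\le4\max\big\{\min\{|S|,n^*-|S|\}:\ S\subseteq V^*,\ |\partial_{G^*}(S)|\le b\big\}$.
\end{lemma}
\begin{proof}
The learner picks any $H\subseteq V$ with $|H|=n^*$ and $|\partial_G(V\setminus H)|\le b$. Such a set exists, since $V^*$ is one. It queries a uniform vertex of $H$. It outputs $V\setminus H$ if this vertex is honest, and $H$ otherwise.

Let $S=V^*\setminus H$ and $a=|S|=|H\cap I|$. Then $\partial_{G^*}(S)\subseteq\partial_G(V\setminus H)$. The first output has probability $1-a/n^*$ and error $2a$. The second has probability $a/n^*$ and error $(n^*-a)+(|I|-a)\le2(n^*-a)$. The expected error is at most $4a(n^*-a)/n^*\le4\min\{a,n^*-a\}$.
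\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
By Lemma~\ref{lem:one}, $\OPT_1(G^*,b')\le4c_2\gamma n$ for $b'<B$. For $b'\ge B$ the error is trivially at most $2n^*\le(2n/B)\,b'$. So $G^*$ is $(1,t,\lambda)$-learnable with $t=4c_2\gamma n$ and $\lambda=2n/B$.

For $q=\lceil B2^{-x^2}\rceil$ we get $R\le2+2^{x^2-1}\le2^{2x^2}$, and so $\alpha\le\sqrt2\,x$. Thus $t+\alpha\lambda b\le7c_2\gamma n$, and Theorem~\ref{thm:weak} applies when $c_2\le c_1/7$. Finally, $B2^{-x^2}=\frac{b}{c_2\gamma}\,x2^{-x^2}=O\big(\frac b\gamma2^{-x^2/2}\big)$.
\end{proof}

We also verify the two examples of the introduction. In the first, Lemma~\ref{lem:one} shows that $G^*$ is $(1,0,4/h)$-learnable. In a square grid, every set $P$ with at most $n^*/2$ vertices has $\Omega(\sqrt{|P|})$ outgoing edges, and at most $4|F|$ edges meet $F$. So the components of $G^*-F$ with fewer than $n^*/(8q)$ vertices have total size $O(\sqrt{n^*/q}\,|F|)$. For $q\le n$ the grid is therefore $(q,0,O(\sqrt{n/q}))$-cohesive, and Lemmas~\ref{lem:exchange} and~\ref{lem:round} apply.

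\section{The radius inequality}\label{app:radius}

Throughout this appendix, $\tau>0$ is a scale and $s=10^{-6}\tau$. Given a pseudometric $d$ and a set $Z$, we write $Z(v,r)=Z\cap\cB_d(v,r)$. We first derive Theorem~\ref{thm:radius} from the following lemma, which is proved in Appendix~\ref{app:color}.

\begin{lemma}[Random coloring]\label{lem:color}
Let $\rho\le d$ be pseudometrics on a finite set, where $\rho$ has negative type and $d$ may take the value $\infty$. Let $k\ge1$, $R\ge2$ and $\alpha=\sqrt{\log R\cdot\log\min\{R,2k\}}$. Let $A$ and $Z$ be subsets such that $Z(v,s)\ne\emptyset$ and $|Z(v,3s)|\le R$ for all $v\in A$. Then there is a random coloring $\chi$ of $A$ with the following properties.
\begin{enumerate}
\item[(i)] For $u\in A$ and $0\le a\le s/4$, the probability that $\chi$ is not constant on $A\cap\cB_d(u,a)$ is $O(\alpha a/s)$.
\item[(ii)] If $v,w\in A$ and $\rho(v,w)>\tau/2$, then $\Pr[\chi(v)=\chi(w)]\le1/(32k)$.
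\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:radius}}

For $\tau\in\{1,\frac12,\frac14,\dots\}$ define
\[
U_\tau=\{v:\tau/2<r_v\le\tau\},\qquad W_\tau=\{v:\tau/4<r_v\le2\tau\},\qquad T_\tau=\{v:\ell_v>s/8\}.
\]
We will show that
\begin{equation}\label{eq:scale}
|U_\tau|\le2t+O\big(\lambda|T_\tau|+\alpha\lambda\,\ell(W_\tau)/\tau\big).
\end{equation}
This implies the theorem. Indeed, $\sum_vr_v\le\sum_\tau\tau|U_\tau|$ and $\sum_\tau\tau=2$. Every vertex lies in at most three of the sets $W_\tau$. The scales $\tau$ with $v\in T_\tau$ sum to $O(\ell_v)$.

Fix $\tau$ and drop the subscripts. Let $d$ be the shortest-path pseudometric of $G^*-T$, where an edge $vw$ has length $\ell_v+\ell_w\le s/4$. The triangle inequality gives $\rho\le d$. We use two consequences of \eqref{eq:radius}. First, $r$ is $1$-Lipschitz with respect to $\rho$, so every vertex within $d$-distance $5s$ of $U\setminus T$ lies in $W$. Second,
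\begin{equation}\label{eq:smallball}
|\cB_\rho(v,\tau/2)|<m\qquad\text{for all }v\in U .
\end{equation}
Let $Z$ be a maximal subset of $V^*\setminus T$ with pairwise $d$-distances greater than $s$. Then $Z(v,s)\neq\emptyset$ for every $v\notin T$.

\paragraph{Crowded vertices.}
Call $v\in U\setminus T$ \emph{crowded} if $|Z(v,4s)|>R$. Let $v$ be crowded and $z\in Z(v,4s)$. Follow a shortest path from $z$ to another point of $Z(v,4s)$. This path has length greater than $s$, and its edges have length at most $s/4$. So its initial segment inside $\cB_d(z,s/2)$ has length greater than $s/4$. The length of a path is at most twice the sum of $\ell$ over its vertices, and hence $\ell(\cB_d(z,s/2))>s/8$. These balls lie in $W$, and they are disjoint for distinct $z$.

Take a maximal family of crowded vertices whose sets $Z(v,4s)$ are pairwise disjoint. By the previous paragraph it has at most $8\ell(W)/(sR)$ members. By maximality, every crowded vertex is within $d$-distance $8s\le\tau/2$ of a member. By \eqref{eq:smallball} and $R\ge m/\lambda$, the number of crowded vertices is at most
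\begin{equation}\label{eq:crowded}
m\cdot\frac{8\,\ell(W)}{sR}\le\frac{8\lambda\,\ell(W)}s .
\end{equation}

\paragraph{The remaining vertices.}
Let $U'$ be the set of vertices in $U\setminus T$ that are not crowded. If it is empty, then \eqref{eq:scale} already follows. Otherwise let $A=\{w\notin T:d(w,U')\le s\}$. Then $A\subseteq W$, and $|Z(w,3s)|\le R$ for every $w\in A$. Draw $\chi$ from Lemma~\ref{lem:color}, and draw $\xi$ uniformly from $[0,s/2]$. Define
\begin{align*}
F_1&=\{u\in A:\ |d(u,U')-\xi|\le2\ell_u\},\\
F_2&=\{u\in A:\ \chi\text{ is not constant on }A\cap\cB_d(u,2\ell_u)\},
\end{align*}
and $F=T\cup F_1\cup F_2$. We have $\Pr[u\in F_1]\le8\ell_u/s$, and $\Pr[u\in F_2]=O(\alpha\ell_u/s)$ by property~(i). Therefore
\begin{equation}\label{eq:F}
\E|F|\le|T|+O(\alpha\,\ell(W)/s).
\end{equation}

Suppose an edge $vw$ of $G^*-T$ satisfies $d(v,U')\le\xi<d(w,U')$. Then both ends are in $A$, and an end with the larger value of $\ell$ is in $F_1$. Likewise, if an edge inside $A$ has ends of different colors, then an end with the larger value of $\ell$ is in $F_2$. So for $v\in U'\setminus F$, the component of $v$ in $G^*-F$ lies in $A$ and has a single color.

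Fix $v\in U'$. By \eqref{eq:smallball} and property~(ii), the expected size of its color class is at most
\[
m+\frac{n^*}{32k}\le\frac{n^*}{16k}.
\]
By Markov's inequality, with probability at least $1/2$ the vertex $v$ lies in $F$ or in a component of $G^*-F$ with fewer than $n^*/(8k)$ vertices. Taking expectations in the definition of cohesion gives $|U'|/2\le t+\lambda\,\E|F|$. Every vertex of $U$ is in $T$, is crowded, or is in $U'$. So \eqref{eq:crowded} and \eqref{eq:F} yield \eqref{eq:scale}.\qed

\subsection{Smoothed projections: proof of Lemma~\ref{lem:color}}\label{app:color}

\paragraph{The case $R\le2k$.}
Here $\alpha=\log R$, and we use the partition of Calinescu, Karloff and Rabani~\cite{ckr}. Order $Z$ uniformly at random, and draw $\xi$ uniformly from $[s,2s]$. Let $\chi(v)$ be the first point of $Z(v,\xi)$. Points of the same color are within distance $4s\le\tau/2$, which gives~(ii).

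For (i), list $Z(u,3s)$ as $z_1,z_2,\dots$ by increasing distance from $u$. Let $z_j$ be the first point of $Z(u,\xi+a)$ in the random order. If $d(u,z_j)\le\xi-a$, then all of $A\cap\cB_d(u,a)$ receives the color $z_j$. Otherwise $|d(u,z_j)-\xi|\le a$, and $z_j$ precedes $z_1,\dots,z_{j-1}$. This happens for some $j$ with probability at most $\sum_{j\le R}\frac{2a}{s}\cdot\frac1j=O(a\log R/s)$.

\paragraph{The case $R>2k$.}
By Schoenberg's theorem there are unit vectors $\phi_v$ with $\langle\phi_v,\phi_w\rangle=e^{-2\rho(v,w)/\tau}$. They satisfy $\|\phi_v-\phi_w\|^2\le4d(v,w)/\tau$. For a standard Gaussian vector $\zeta$, let $g(v)=\langle\phi_v,\zeta\rangle$. For $v\in A$ define
\[
f(v)=\frac1{2s}\int_s^{2s}\Big(\max_{Z(v,r)}g+\min_{Z(v,r)}g\Big)\,dr,
\qquad
\omega(v)=\max_{Z(v,3s)}g-\min_{Z(v,3s)}g .
\]

We first show that $f$ varies slowly. If $u,w\in A$ and $d(u,w)\le a\le s/4$, then
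\begin{equation}\label{eq:lip}
|f(u)-f(w)|\le\frac as\,\omega(u).
\end{equation}
To see this, write $M_u(r)=\max_{Z(u,r)}g$. Since $Z(w,r)\subseteq Z(u,r+a)$, we have $M_w(r)\le M_u(r+a)$. Therefore
\[
\int_s^{2s}\big(M_w(r)-M_u(r)\big)\,dr\le\int_{2s}^{2s+a}M_u(r)\,dr-\int_s^{s+a}M_u(r)\,dr\le a\,\omega(u).
\]
With $u$ and $w$ exchanged in the integrals, the bound is again $a\,\omega(u)$, because $Z(w,2s+a)\subseteq Z(u,3s)$. Applying the same argument to $-g$ handles the minima and proves \eqref{eq:lip}.

Next we show that $f$ stays close to $g$. As a function of $\zeta$, the difference $f(v)-g(v)$ is an average of maxima and minima of linear forms $\langle\phi_z-\phi_v,\zeta\rangle$ with $d(v,z)\le2s$. It is therefore Lipschitz with constant $\sqrt{8\cdot10^{-6}}$. It is also odd, so its mean is zero. Gaussian concentration gives, for every $h>0$,
\begin{equation}\label{eq:close}
\Pr\big[\,|f(v)-g(v)|>h/100\,\big]\le2e^{-h^2/0.16}\le2e^{-h^2}.
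\end{equation}

Now let $K=\lceil c_0k\rceil^{10}$ for a large universal constant $c_0$, and let $h=\sqrt{2\ln K}$. Take $K$ independent copies $(g_i,f_i,\omega_i)$ of the construction. Independently of them, take independent exponential variables $\eta_1,\dots,\eta_K$ of rate $100h$. Set
\[
\chi(v)=\operatorname*{arg\,max}_{i\le K}\ \big(f_i(v)+\eta_i\big).
\]
Exponential shifts are used here as in~\cite{mpx}.

\emph{Property (i).} Condition on the Gaussians and fix $y\ge0$. Given the other shifts, the probability that index $i$ wins at $u$ by a margin greater than $y$ is at least $e^{-100hy}$ times the probability that it wins. Summing over $i$, the winning margin at $u$ is at most $y$ with probability at most $100hy$.

By \eqref{eq:lip}, the coloring is constant on $A\cap\cB_d(u,a)$ when the margin exceeds $y=(2a/s)\max_i\omega_i(u)$. Moreover, $\max_i\omega_i(u)$ is at most the range of a family of at most $KR$ standard Gaussians, so its expectation is at most $2\sqrt{2\ln(KR)}$. The probability in (i) is therefore $O\big(h\sqrt{\ln(KR)}\,a/s\big)$. Since $\ln K=O(\log2k)$ and $R>2k$, this is $O(\alpha a/s)$.

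\emph{Property (ii).} Let $\rho(v,w)>\tau/2$. Then $g_i(v)+g_i(w)$ has variance at most $2+2/e<2.74$. Consider four events.
\begin{enumerate}
\item All $\eta_i$ are at most $h/100$. This fails with probability at most $Ke^{-h^2}=1/K$.
\item For all $i$, $|f_i-g_i|\le h/100$ at both $v$ and $w$. By \eqref{eq:close} this fails with probability at most $4/K$.
\item Both $\max_ig_i(v)$ and $\max_ig_i(w)$ are at least $0.9h$. For large $K$, a standard Gaussian exceeds $0.9h$ with probability $\Omega(K^{-0.81}/h)\ge K^{-0.9}$. So this fails with probability at most $2\exp(-K^{0.1})$.
\item For all $i$, $g_i(v)+g_i(w)<1.74h$. This fails with probability at most $K^{1-1.74^2/2.74}\le K^{-0.1}$.
\end{enumerate}
Under the first three events, the winner $i$ at $v$ has $f_i(v)+\eta_i\ge0.89h$, and so $g_i(v)\ge0.87h$. The same holds for the winner at $w$. The fourth event then forces the two winners to differ. For large $c_0$ the total failure probability is at most $2K^{-0.1}\le1/(32k)$.\qed

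\section{Hardness at a fixed budget}\label{app:hard}

Let $\Gamma\sim G(N,N^{-1/2})$ and $K=\lfloor\sqrt N\rfloor$. A \emph{plant} is an independent copy of $G(K,K^{-0.6})$ placed on $K$ uniformly random vertices of $[N]$. We use the following instance of the planted dense subgraph conjecture, whose parameters lie below the log-density threshold of Bhaskara et al.~\cite{bccfv}.

\begin{quote}
\emph{Every randomized polynomial-time test has advantage $o(1)$ in distinguishing $\Gamma$ from the union of $\Gamma$ and one plant.}
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $D=\lfloor N^{0.01}\rfloor$ and $M=K^{1.4}/2=\Theta(N^{0.7})$. Take $\Gamma$ and $D$ independent plants. The graph $G$ consists of a clique on $[N]$ and, for each edge $uv$ of $\Gamma$ or of a plant, one vertex named $uv$ that is adjacent to $u$ and $v$. Let $I_j$ be the set of edges of plant $j$ that are not in $\Gamma$. Put $I=\bigcup_jI_j$ and $G^*=G-I$. The budget is $DK\le N^{0.51}$.

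With probability $1-o(1)$, the following statements hold.
\begin{enumerate}
\item[(a)] $n^*=\Theta(N^{3/2})$, and $0.9M\le|I_j|\le1.1M$ for every $j$. This follows from Chernoff bounds.
\item[(b)] The sets $I_j$ are disjoint. Indeed, the expected number of shared edges is $O(D^2M^2/N^2)=o(1)$.
\item[(c)] Every set of $a\le N^{0.55}$ vertices spans at most $aN^{0.1}$ edges of $\Gamma$. Indeed, the mean is at most $aN^{0.05}$, the failure probability is at most $2^{-aN^{0.1}}$, and there are at most $N^a$ such sets.
\end{enumerate}
By (c), deleting at most $N^{0.55}$ vertices from $G^*$ leaves a component that contains all but $2N^{0.65}$ vertices of $V^*$. A set whose frontier is the deleted set either contains this component or avoids it. Lemma~\ref{lem:one} now gives $\OPT_1(G^*,N^{0.55})\le8N^{0.65}$.

Suppose that, for infinitely many $N$, a polynomial-time learner with $o(D)$ queries has expected error at most $DM/100$. We build a test. Given a graph $\Gamma'$, add $D-1$ fresh plants and construct $G$ from the union. Run the learner, answering ``corrupted'' exactly on the vertices $uv$ with $uv\notin E(\Gamma')$. Accept if $|\hat I|\le2DM$ and the edge set $\hat I\cap E(\Gamma')$ has a nonempty subgraph with at least $0.4M/K$ edges per vertex. This is a densest subgraph computation without a size constraint, so it takes polynomial time.

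If $\Gamma'=\Gamma$, such a subgraph has at most $5DK\le N^{0.55}$ vertices and $\Omega(N^{0.2})$ edges per vertex. By (c), the test accepts with probability $o(1)$.

Now let $\Gamma'$ be the union of $\Gamma$ and plant $1$. Then $G$ has the distribution defined above, and the simulated answers are wrong only on $I_1$. Consider the run with correct answers and the same coins. With probability at least $0.9-o(1)$, statements (a) and (b) hold and the error is at most $DM/10$. In that case $|\hat I|\le2DM$, at least $0.8D$ indices satisfy $|\hat I\cap I_j|\ge0.4M$, and only $o(D)$ of the sets $I_j$ are queried.

The plants are exchangeable in this run. So with probability at least $0.72-o(1)$, the set $I_1$ is never queried, $|\hat I\cap I_1|\ge0.4M$, and $|\hat I|\le2DM$. The two runs then coincide. Since the edges of $I_1$ lie on $K$ vertices, the test accepts. This contradicts the conjecture. As $DM=\Theta(N^{0.71})$, the theorem follows.
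\end{proof}

\section{Background}\label{app:back}

\paragraph{Negative type metrics.}
Sums and pullbacks of pseudometrics of negative type have negative type, and so does the pseudometric of a cut. Schoenberg's theorem~\cite{schoenberg} states that if $\rho(v,w)=\|u_v-u_w\|^2$ and $c>0$, then the matrix $(e^{-c\rho(v,w)})_{v,w}$ is positive semidefinite. It is thus the Gram matrix of a family of unit vectors.

\paragraph{Gaussian estimates.}
The following facts are standard; see~\cite{blm} for the first two. If $\psi$ is $\Lambda$-Lipschitz and $\zeta$ is a standard Gaussian vector, then $\Pr[|\psi(\zeta)-\E\psi(\zeta)|>y]\le2e^{-y^2/(2\Lambda^2)}$. The expected maximum of $J$ standard Gaussians, with any correlations, is at most $\sqrt{2\ln J}$. For $y\ge1$, a standard Gaussian exceeds $y$ with probability at most $e^{-y^2/2}$ and at least $\Omega(e^{-y^2/2}/y)$.

\paragraph{Solving the game.}
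Place $\bot$ at the origin and describe $\rho$ by a Gram matrix. Then $\cK$ is a bounded set with an explicit interior point, defined by one semidefinite constraint and polynomially many linear inequalities. Linear functions can therefore be maximized over $\cK$ to additive accuracy $1/2$ in polynomial time.

Run projected online gradient descent~\cite{zinkevich} over $\cP$ against these approximate best responses. The set $\cP$ has diameter $O(\sqrt n)$ and the gradients have norm $O(n)$, so the average regret is at most $1/2$ after $O(n^3)$ rounds. The payoff is affine in each player's strategy, and hence the averages of the two players' iterates satisfy \eqref{eq:saddle}.

\end{document}
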